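\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Normal}{\mathcal{N}}
\DeclareMathOperator{\tr}{trace}

\title{Stochastic Trace Optimization of Gaussian Likelihoods\\ at Optimal and Dimension-Free Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian models whose mean and covariance $\Psi(\theta)\in\R^{m\times m}$ are arbitrary functions of a parameter $\theta$. The covariances have eigenvalues in $[1/\kappa,1]$ and are available only through matrix-vector products. We determine how many products likelihood-based inference requires. For $0<\eta\le1/2$ we construct a Monte Carlo objective that costs at most $320\sqrt\kappa/\eta$ products per evaluation. It retains a fraction $1-\eta$ of the Bhattacharyya error exponent of the exact likelihood, for every pair of parameters, and a fraction $1-\eta$ of the Fisher information. Conversely, every algorithm that retains this fraction of the exponent needs $\Omega(\sqrt\kappa/\eta)$ products. The cost depends neither on the offdiagonal mass of the matrices nor on $m$, not even logarithmically. Hutchinson's estimator attains the same guarantee with $\lceil2(6+\ln\kappa)/\eta\rceil$ samples. For both estimators we bound the statistical error and the backward error of the minimizer over finite and infinite parameter spaces.
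\end{abstract}

\section{Introduction}
Our aim is to find out how much linear algebra it takes to fit a Gaussian model. Given data $d\in\R^m$ and distributions $\Normal(\mu(\theta),\Psi(\theta))$, $\theta\in\Theta$, the maximum likelihood estimate $\theta^*$ solves
\begin{equation}\label{e_L}
\min_{\theta\in\Theta}L(\theta),\qquad
L(\theta)\equiv(d-\mu(\theta))^T\Psi(\theta)^{-1}(d-\mu(\theta))+\tr(\ln\Psi(\theta)).
\end{equation}
In large problems, $\Psi(\theta)$ is accessible only through matrix-vector products (matvecs). One then replaces the trace by Hutchinson's estimator $\frac1N\sum_{i=1}^N\omega_i^T\ln(\Psi(\theta))\,\omega_i$, with the same Rademacher vectors for all $\theta$, and computes a minimizer $\hat\theta$ of the resulting objective $\hat L$.

Problem \eqref{e_L} is one of the two applications behind the theory of stochastic trace optimization of Saibaba and Ipsen \cite{SI}. For finite $\Theta$, they prove that the backward error $L(\hat\theta)-L(\theta^*)$ is at most $\epsilon$ with probability at least $1-\delta$ once
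\begin{equation}\label{e_SI}
N\ge16\,\epsilon^{-2}(2\alpha_F^2+\epsilon\alpha_2)\ln(2|\Theta|/\delta).
\end{equation}
Here $\alpha_F$ and $\alpha_2$ are the largest Frobenius norm and two-norm of the offdiagonal part of $\ln\Psi(\theta)$. Often $\alpha_F^2$ is proportional to $m$, while log-likelihoods are compared on the scale $\epsilon\approx1$. Then \eqref{e_SI} asks for as many quadratic forms as the exact trace does. Indeed, approximating $L$ itself on this scale can take a number of matvecs proportional to $m$ (Remark~\ref{r_eval}).

However, $\hat L$ need not be close to $L$. If the data come from the parameter $\theta_0$, it suffices that the error in $\hat L(\theta)-\hat L(\theta_0)$ be small relative to the statistical distance between $\theta$ and $\theta_0$. We show that this can be achieved for every model at a cost independent of $m$, and we determine the optimal cost up to a constant factor.

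\subsection{Related work}
Sample average approximation of \eqref{e_L} with a Lanczos method was developed in \cite{CMSS}. Buser, Chung, D\'iaz and Saibaba \cite{BCDS} extend the analysis of \cite{SI} to include the Lanczos error. Both analyses bound $\sup_\theta|\hat L-L|$. The standard bounds for a fixed log-determinant \cite{CK,UCS} use on the order of $\sqrt\kappa\ln(m\kappa/\epsilon)$ Lanczos steps per sample for an absolute error $\epsilon$, and stopping Krylov iterations early biases the fitted parameters \cite{PWBPC}. Few samples suffice when a very accurate preconditioner is available \cite{CT,KW}; in \cite{KW} the variance is bounded by a divergence between matrix and preconditioner.

The closest statistical result is due to Stein, Chen and Anitescu \cite{SCA}. They show that the stochastic score equations of \cite{ACW} retain a fraction $(1+\frac{(\kappa+1)^2}{4N\kappa})^{-1}$ of the Fisher information, and a fraction $(1+1/N)^{-1}$ if one can solve with a square root factor of $\Psi(\theta)$. These results concern the behavior at the true parameter and assume exact solves. The equations in \cite{ACS} avoid solves, at an efficiency that deteriorates with $\kappa$. The idea of comparing Monte Carlo error with statistical error appears earlier in Girard's work on cross-validation \cite{Girard}.

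Matvec lower bounds for linear systems can be found in \cite{BHSW,DEM}. We are not aware of earlier ones for statistical efficiency.

\subsection{Contributions}
\begin{itemize}
\item We replace the inverse and the logarithm in \eqref{e_L} by a matched pair of polynomials. Their errors can be of order $m$, but cancel to first order at $\theta_0$. Hence the degree need not grow with $m$.
\item We bound the remaining polynomial error and the Monte Carlo error by the Bhattacharyya distance. The bounds are global and non-asymptotic, and the matrices need not commute.
\item We prove a matching lower bound for all adaptive randomized algorithms.
\end{itemize}
We use several known ideas. The matched pair is a proper scoring rule in the sense of \cite{DS}. Multilevel splittings of a trace appear in \cite{GHNS,HT}. The passage from likelihood ratios to risk bounds follows \cite{BC}. The lower bound combines the Wishart recursion of \cite{BHSW} with Le Cam's local asymptotics \cite{vdV}.

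\subsection{Main results}
Let $B$ be the Bhattacharyya distance. The exact likelihood satisfies
\begin{equation}\label{e_exact}
\E\exp\left(-\tfrac14\big(L(\theta)-L(\theta_0)\big)\right)=\exp(-B(\theta,\theta_0)),
\end{equation}
which is the starting point of the classical finite-sample theory of maximum likelihood.
\begin{itemize}
\item There is an objective $\hat L$, costing at most $320\sqrt\kappa/\eta$ matvecs per evaluation, such that for every model and every $m$ (Theorem~\ref{t_main}),
\[
\E\exp\left(-\tfrac14\big(\hat L(\theta)-\hat L(\theta_0)\big)\right)\le\exp(-(1-\eta)B(\theta,\theta_0)).
\]
\item An algorithm that selects between two covariances with error probability $O(e^{-(1-\eta)B})$ in all dimensions needs at least $\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\frac{1-\eta}{\eta}-1$ matvecs (Theorem~\ref{t_lower}). Thus the optimal cost is of order $\sqrt\kappa/\eta$.
\item Hutchinson's estimator satisfies the same inequality with $N\ge2(6+\ln\kappa)/\eta$ samples. For this estimator, growth like $\ln\kappa$ is unavoidable (Remark~\ref{r_log}).
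\item The minimizers obey the classical risk bounds up to a factor $1/(1-\eta)$, also for misspecified models (Theorems \ref{t_finite} and~\ref{t_oracle}). They lose at most a fraction $\eta$ of the Fisher information (Corollary~\ref{c_fisher}).
\item The backward error is $O(\sqrt\eta\,H)$, where $H$ measures the size of $\Theta$ (Theorems \ref{t_finite} and~\ref{t_infinite}). For finite $\Theta$ and for affine models, $H$ does not depend on $m$.
\end{itemize}

\subsection{Overview}
We describe the statistical setting (Section~\ref{s_appl}) and the estimators (Section~\ref{s_est}). Then we bound the likelihood ratio (Section~\ref{s_ratio}), draw the consequences for the minimizer (Section~\ref{s_min}), prove the lower bound (Section~\ref{s_lower}), and discuss limitations (Section~\ref{s_conc}).

\section{Application to hyperparameter estimation}\label{s_appl}
Consider a linear inverse problem with forward operator $F$, Gaussian prior with covariance $\Gamma(\theta)$, and Gaussian noise with variance $\sigma^2$. The data are Gaussian with covariance $\Psi(\theta)=F\Gamma(\theta)F^T+\sigma^2I$, and the empirical Bayes method leads to \eqref{e_L} \cite[Section 2.2]{SI}. Gaussian process regression and variance component models have the same form. We state our assumptions (Section~\ref{s_ass}) and our measure of statistical error (Section~\ref{s_B}).

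\subsection{Assumptions}\label{s_ass}
The following hold throughout Sections \ref{s_est}--\ref{s_min}.
\begin{enumerate}
\item The eigenvalues of all $\Psi(\theta)$ lie in $[1/\kappa,1]$, for a known $\kappa\ge1$.
\item The data satisfy $d\sim\Normal(\mu_0,\Psi_0)$, where the eigenvalues of $\Psi_0$ lie in $[1/\kappa,1]$. We label this distribution $\theta_0$. It belongs to $\Theta$ only where we say so.
\end{enumerate}
Up to scaling, the first assumption is the spectral bound in \cite[Assumption 4.2]{BCDS}. It may be imposed after applying a preconditioner that does not depend on $\theta$. Probabilities refer to both $d$ and the random vectors, which are independent of $d$. Arithmetic is exact, and we assume that measurable minimizers $\theta^*$ and $\hat\theta$ exist.

\subsection{The Bhattacharyya distance}\label{s_B}
For symmetric positive definite $A$ and $C$ define
\[
J(A,C)\equiv\ln\det\tfrac{A+C}{2}-\tfrac12\ln\det A-\tfrac12\ln\det C.
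\]
Then $J(A^{-1},C^{-1})=J(A,C)$, and
\begin{equation}\label{e_Delta}
J(A,C)=-\tfrac12\ln\det(I-\Delta^2)\ge\tfrac12\|\Delta\|_F^2,\qquad
\Delta\equiv(A+C)^{-1/2}(A-C)(A+C)^{-1/2}.
\end{equation}
Abbreviate $\Psi=\Psi(\theta)$, $\mu=\mu(\theta)$ and $v=\mu-\mu_0$. The Bhattacharyya distance is
\begin{equation}\label{e_B}
B(\theta,\theta_0)\equiv\tfrac14v^T(\Psi+\Psi_0)^{-1}v+\tfrac12J(\Psi,\Psi_0).
\end{equation}
The quantity $e^{-B}$ is the integral of the geometric mean of the two densities, which explains \eqref{e_exact}. Since $\Psi+\Psi_0\preceq2I$, inequality \eqref{e_Delta} gives
\begin{equation}\label{e_rho}
B(\theta,\theta_0)\ge\tfrac1{16}\varrho(\theta,\theta_0)^2,\qquad
\varrho(\theta,\phi)^2\equiv\|\Psi(\theta)-\Psi(\phi)\|_F^2+\|\mu(\theta)-\mu(\phi)\|_2^2.
\end{equation}

\section{Concentration inequalities and likelihood estimators}\label{s_est}
We collect two standard tools (Section~\ref{s_tools}) and define the estimators (Section~\ref{s_def}).

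\subsection{A concentration inequality and a trace identity}\label{s_tools}
The first tool is a form of the Hanson--Wright inequality.

\begin{lemma}\label{l_mgf}
Let $S$ be symmetric, let $\omega$ be a Rademacher or standard Gaussian vector, and let $|\lambda|\,\|S\|_2\le1/10$. Then
\[
\E\exp\big(\lambda(\omega^TS\omega-\tr S)\big)\le\exp(4\lambda^2\|S\|_F^2).
\]
\end{lemma}
\begin{proof}
Let $z$ be standard Gaussian. Diagonalizing $S$ and using $-\frac12\ln(1-2x)-x\le x^2/(1-2|x|)$ for $|x|<1/2$ gives
\[
\ln\E\exp\big(a(z^TSz-\tr S)\big)\le a^2\|S\|_F^2/(1-2|a|\,\|S\|_2).
\]
In the Gaussian case take $a=\lambda$. If $\omega$ is the vector of signs of $z$, then $\E[z^TSz-\tr S\mid\omega]=\frac2\pi(\omega^TS\omega-\tr S)$. Apply Jensen's inequality and take $a=\pi\lambda/2$.
\end{proof}

The second tool is the identity behind Klein's inequality. Let $A$ and $C$ be symmetric with orthonormal eigenvectors $u_i$ and $v_j$ and eigenvalues $x_i$ and $y_j$. Set $c_{ij}\equiv(u_i^Tv_j)^2$. Then for real functions $f,f_1,f_2$,
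\begin{equation}\label{e_klein}
\tr\big(f_1(A)f_2(C)\big)=\sum_{i,j}c_{ij}f_1(x_i)f_2(y_j),\qquad
\|f(A)-f(C)\|_F^2=\sum_{i,j}c_{ij}\big(f(x_i)-f(y_j)\big)^2.
\end{equation}
In particular, a scalar Lipschitz constant of $f$ is also one for $A\mapsto f(A)$ in the Frobenius norm.

\subsection{Two estimators}\label{s_def}
Let $T_j$ be the Chebyshev polynomial of degree $j$. For $k\ge0$ define
\[
r_k(x)\equiv\prod_{j=0}^{k-1}\frac{1+T_{2^j}(1-2x)}{2},\qquad \chi_k\equiv(1-r_k)^2 .
\]
The polynomial $r_k$ is a Fej\'er kernel, and $\chi_k$ passes from $0$ to about $1$ near $x=4^{-k}$.

\begin{definition}\label{d_est}
Let $0<\eta\le1/2$. With independent Rademacher vectors $\omega_{ki}$ that are shared by all $\theta$, set
\begin{equation}\label{e_hatL}
\hat L(\theta)\equiv(d-\mu)^Tp(\Psi)(d-\mu)+\sum_{k=1}^n\frac1{N_k}\sum_{i=1}^{N_k}\omega_{ki}^T\,g_k(\Psi)\,\omega_{ki},\qquad g\equiv\sum_{k=1}^ng_k.
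\end{equation}
\begin{enumerate}
\item \emph{Hutchinson's estimator} has $n=1$, $p(x)=1/x$, $g_1(x)=\ln x$, and $N_1=N\ge2(6+\ln\kappa)/\eta$.
\item The \emph{polynomial estimator} has $N\equiv16/\eta$, the smallest $n$ with $4^n\ge2\kappa N$, and
\begin{gather*}
p(x)\equiv1+\int_x^1\frac{\chi_n(s)}{s^2}\,ds,\qquad
g_k(x)\equiv\int_0^x\frac{\chi_k(s)-\chi_{k-1}(s)}{s}\,ds,\\
N_k\equiv\lceil Nb_k\rceil,\qquad b_k\equiv\min\{5/2,\ 8\kappa/4^k\}.
\end{gather*}
\end{enumerate}
\end{definition}

\begin{lemma}\label{l_poly}
The polynomial estimator has the following properties.
\begin{enumerate}
\item For $0<x\le1$ we have $xg'(x)=-x^2p'(x)=\chi_n(x)$ and $0\le1-\chi_n(x)\le1/(N\kappa x)$.
\item For $x,y\in[1/\kappa,1]$ and $\ell=|\ln(x/y)|$,
\[
|g_k(x)-g_k(y)|\le b_k\min\{1,\ell\},\qquad \sum_{k=1}^n|g_k(x)-g_k(y)|\le\ell .
\]
\item One evaluation of $\hat L$ takes at most $320\sqrt\kappa/\eta$ matvecs.
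\end{enumerate}
\end{lemma}
\begin{proof}
For $x=\sin^2\varphi$ we have $r_k(x)=\prod_{j<k}\cos^2(2^j\varphi)=\sin^2(2^k\varphi)/(4^kx)$. Hence on $(0,1]$,
\[
0\le r_k\le r_{k-1}\le1,\qquad r_k\le\frac1{4^kx},\qquad 1-r_k\le\sum_{j<k}\sin^2(2^j\varphi)\le\frac{4^kx}3 .
\]
The first claim follows from $\chi_0=0$ and $1-\chi_n\le2r_n$. The same bounds give
\[
0\le xg_k'(x)=\chi_k(x)-\chi_{k-1}(x)\le\min\{(4^kx/3)^2,\ 1,\ 8/(4^kx)\}.
\]
On $[1/\kappa,1]$ the right-hand side is at most $b_k$. Its integral against $dx/x$ equals $\frac32+\ln\frac83<\frac52$ over $(0,\infty)$, and is at most $8\kappa/4^k$ over $(1/\kappa,\infty)$. Together with $\sum_kxg_k'(x)\le1$, this proves the second claim.

The polynomial $\chi_k$ has degree less than $2^{k+1}$, and is divisible by $x^2$ because $r_k(0)=1$. So $g_k$ and $p$ are polynomials of degree less than $2^{k+1}$ and $2^{n+1}$, respectively. A quadratic form with a polynomial of degree $2j$ in $\Psi$ takes $j$ matvecs. The total is at most
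\[
2^n+\sum_{k=1}^nN_k2^k\le3\cdot2^n+N\sum_{k\ge1}\min\{\tfrac52\,2^k,\ 8\kappa\,2^{-k}\}\le3\cdot2^n+4N\sqrt{20\kappa},
\]
because the last sum consists of two geometric series whose terms are at most $\sqrt{20\kappa}$. Since $N\ge32$, we have $2^n\le\sqrt{8\kappa N}\le N\sqrt\kappa/2$. The total is thus at most $20N\sqrt\kappa$.
\end{proof}

The polynomials share the relation $g'(x)=-xp'(x)$ with the pair $\ln x$ and $1/x$. This relation is what makes their errors cancel. The splitting into levels with independent vectors removes a factor $\ln\kappa$ from the cost.

\section{Bounds for the likelihood ratio}\label{s_ratio}
We prove the main bound (Section~\ref{s_main}) from four auxiliary lemmas (Section~\ref{s_aux}).

\subsection{The main bound}\label{s_main}
To treat statistical and backward errors together, we magnify the computational error $\hat L-L$ by a factor $t$,
\[
L_t\equiv L+t(\hat L-L),\qquad X_t(\theta)\equiv L_t(\theta)-L_t(\theta_0).
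\]
The computed objective corresponds to $t=1$.

\begin{theorem}\label{t_main}
Given the assumptions in Section~\ref{s_ass}, let $\hat L$ be either estimator in Definition~\ref{d_est}. Then for all $\theta\in\Theta$ and $1\le|t|\le\eta^{-1/2}$,
\[
\E\exp\left(-\tfrac14X_t(\theta)\right)\le\exp\left(-(1-\eta t^2)\,B(\theta,\theta_0)\right).
\]
In particular, $\Prob[\hat L(\theta)\le\hat L(\theta_0)]\le\exp(-(1-\eta)B(\theta,\theta_0))$.
\end{theorem}
\begin{proof}
Split $\hat L=\bar L+Y$, where
\[
\bar L(\theta)\equiv(d-\mu)^Tp(\Psi)(d-\mu)+\tr g(\Psi)
\]
depends only on the data, and the Monte Carlo error $Y(\theta)$ only on the vectors $\omega_{ki}$. Define $\bar X_t$ like $X_t$, with $\bar L$ in place of $\hat L$. By independence,
\[
\E e^{-X_t(\theta)/4}=\E e^{-\bar X_t(\theta)/4}\;\E e^{-t(Y(\theta)-Y(\theta_0))/4}.
\]
Lemma~\ref{l_mc} represents $Y(\theta)-Y(\theta_0)$ by a matrix $S$ with $\frac{|t|}4\|S\|_2\le\sqrt\eta/8<1/10$. By Lemma~\ref{l_mgf}, the second factor is at most $\exp(t^2\|S\|_F^2/4)$. Abbreviate $B=B(\theta,\theta_0)$ and recall that $J(\Psi,\Psi_0)\le2B$.
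\begin{enumerate}
\item \emph{Hutchinson's estimator.} Here $\bar L=L$, so the first factor equals $e^{-B}$. By Lemma~\ref{l_mc}, the second is at most $\exp(\eta t^2B)$.
\item \emph{Polynomial estimator.} By Lemma~\ref{l_mc}, the second factor is at most $\exp(14t^2B/N)$. Lemma~\ref{l_data} bounds the first. Since $|t|\ge1$ and $N\ge32$, the fraction of $B$ that is lost is at most
\[
\frac{|t|}N+\frac{24t^2}{N^2}+\frac{14t^2}N\le\frac{16t^2}N=\eta t^2 .\qedhere
\]
\end{enumerate}
\end{proof}

Theorem~\ref{t_main} requires no regularity of $\mu(\theta)$ or $\Psi(\theta)$. With Markov's inequality it gives, for $u>0$,
\begin{equation}\label{e_tail}
\Prob\left[X_t(\theta)\le4(1-\eta t^2)B(\theta,\theta_0)-4u\right]\le e^{-u}.
\end{equation}

\begin{remark}\label{r_log}
The sampling amount of Hutchinson's estimator must grow like $\ln\kappa$. Take $m=2$, zero means, $\Psi_0=I/\kappa$ and $\Psi=\Psi_0+(1-1/\kappa)uu^T$ with $u=(1,1)^T/\sqrt2$. Then $B\ge\frac14\ln(\kappa/4)$. With probability $2^{-N}$ all $N$ vectors are orthogonal to $u$, and then $\hat L(\theta)\le\hat L(\theta_0)$. So the conclusion of Theorem~\ref{t_main} forces $N\ge\frac{1-\eta}4\log_2(\kappa/4)$.
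\end{remark}

\subsection{Auxiliary lemmas}\label{s_aux}
The first two lemmas control the Monte Carlo error, and the last two the polynomial error. We begin by comparing the spectra of two matrices that need not commute.

\begin{lemma}\label{l_spec}
Let $A$ and $C$ be symmetric positive definite. In the notation of \eqref{e_klein}, with $\ell_{ij}\equiv|\ln(x_i/y_j)|$,
\[
\sum_{i,j}c_{ij}\,\frac{\ell_{ij}^2}{6+\ell_{ij}}\le4J(A,C).
\]
\end{lemma}
\begin{proof}
For $s>0$ let $U=(A+sI)^{-1}$ and $V=(C+sI)^{-1}$. Then $U+V\preceq(2/s)I$, and
\begin{align*}
-\frac d{ds}J(A+sI,C+sI)&=\tfrac12\tr\big(U+V-4(U^{-1}+V^{-1})^{-1}\big)\\
&=\tfrac12\tr\big((U-V)(U+V)^{-1}(U-V)\big)\ge\frac s4\|U-V\|_F^2 .
\end{align*}
Since $J(A+sI,C+sI)\to0$ as $s\to\infty$, integration and \eqref{e_klein} give
\[
4J(A,C)\ge\sum_{i,j}c_{ij}\int_0^\infty\frac{s\,(x_i-y_j)^2}{(x_i+s)^2(y_j+s)^2}\,ds=\sum_{i,j}c_{ij}\big(\ell_{ij}\coth(\ell_{ij}/2)-2\big),
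\]
where terms with $\ell_{ij}=0$ vanish. For $\ell>0$, the inequality $\ell\coth(\ell/2)-2\ge\ell^2/(6+\ell)$ is equivalent to $(\ell-3)e^\ell+3+2\ell+\ell^2/2\ge0$. This holds because the left-hand side equals $\sum_{j\ge4}(j-3)\ell^j/j!$.
\end{proof}

\begin{lemma}\label{l_mc}
Let $A=\Psi(\theta)$ and $C=\Psi(\phi)$, and let $\omega$ be the concatenation of all $\omega_{ki}$. Then $Y(\theta)-Y(\phi)=\omega^TS\omega-\tr S$ for a symmetric matrix $S$ with $\|S\|_2\le\eta/2$, $\|S\|_F^2\le\eta\kappa^2\|A-C\|_F^2$, and
\[
\|S\|_F^2\le\begin{cases}2\eta\,J(A,C)&\text{for Hutchinson's estimator,}\\ 28\,J(A,C)/N&\text{for the polynomial estimator.}\end{cases}
\]
\end{lemma}
\begin{proof}
The matrix $S$ is block diagonal, with $N_k$ copies of $(g_k(A)-g_k(C))/N_k$ for each $k$.

For Hutchinson's estimator, $\|S\|_2\le(\ln\kappa)/N$ and $\|S\|_F^2=\frac1N\sum c_{ij}\ell_{ij}^2$. Since $\ell_{ij}\le\ln\kappa$, Lemma~\ref{l_spec} bounds the latter by $4(6+\ln\kappa)J(A,C)/N$.

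For the polynomial estimator, Lemma~\ref{l_poly} places the eigenvalues of $g_k(A)$ and $g_k(C)$ in one interval of length $b_k$. So $\|S\|_2\le1/N$. Lemma~\ref{l_poly} and \eqref{e_klein} also give
\[
\|S\|_F^2\le\frac1N\sum_{i,j}c_{ij}\sum_k\frac{(g_k(x_i)-g_k(y_j))^2}{b_k}\le\frac1N\sum_{i,j}c_{ij}\min\{\ell_{ij},\ell_{ij}^2\}.
\]
Now use $\min\{\ell,\ell^2\}\le7\ell^2/(6+\ell)$ and Lemma~\ref{l_spec}.

In both cases, the bound in terms of $\|A-C\|_F$ follows from $\ell_{ij}\le\kappa|x_i-y_j|$ and $1/N\le\eta$.
\end{proof}

The polynomial error is best expressed through precision matrices. For the polynomial estimator and $1\le u\le\kappa$, define $h(u)\equiv u-p(1/u)$ and $f(u)\equiv g(1/u)+\ln u$. With $P\equiv\Psi^{-1}$,
\begin{equation}\label{e_err}
\bar L(\theta)-L(\theta)=-(d-\mu)^Th(P)(d-\mu)+\tr f(P).
\end{equation}
Lemma~\ref{l_poly} and $h(1)=0$ imply
\begin{equation}\label{e_h}
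uf'(u)=h'(u)=1-\chi_n(1/u)\in\Big[0,\frac u{N\kappa}\Big],\qquad 0\le h(u)\le\frac{u^2}{2N\kappa}\le\frac u{2N}.
\end{equation}
Also set $Q\equiv\Psi_0^{-1}$, $M\equiv(P+Q)/2$, $J\equiv J(P,Q)=J(\Psi,\Psi_0)$, and
\begin{align*}
\Phi(A,C)&\equiv\tr\big(C^{-1}(h(A)-h(C))\big)-\tr\big(f(A)-f(C)\big),\\
Z&\equiv\tfrac12M^{-1/2}\big(h(P)-h(Q)\big)M^{-1/2}.
\end{align*}

\begin{lemma}\label{l_pert}
We have $\Phi(P,Q)\ge0$, and
\[
|\Phi(P,M)-\Phi(Q,M)|\le\frac{2J}N,\qquad \|Z\|_2\le\frac1{2N},\qquad \|Z\|_F^2\le\frac{24J}{N^2}.
\]
\end{lemma}
\begin{proof}
\begin{enumerate}
\item \emph{Bounds for $\Phi$.} If $A$ and $C$ have eigenvalues in $[1,\kappa]$, then \eqref{e_klein} and \eqref{e_h} give
\[
\Phi(A,C)=\sum_{i,j}c_{ij}\int_{y_j}^{x_i}h'(u)\Big(\frac1{y_j}-\frac1u\Big)du .
\]
On each interval of integration, the factor in parentheses has the sign of $x_i-y_j$. Since $0\le h'\le1/N$,
\[
0\le\Phi(A,C)\le\tfrac1N\big(\tr(C^{-1}A)-m-\ln\det(C^{-1}A)\big).
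\]
The upper bounds for $\Phi(P,M)$ and $\Phi(Q,M)$ add up to $2J/N$.

\item \emph{Two-norm of $Z$.} By \eqref{e_h} and $P,Q\preceq2M$, both $h(P)$ and $h(Q)$ lie between $0$ and $M/N$.

\item \emph{Frobenius norm of $Z$.} Let $w(u)\equiv h(u)/u^2$. By \eqref{e_h}, $0\le w\le1/(2N\kappa)$ and $|uw'|=|h'/u-2w|\le1/(N\kappa)$. Expand
\[
h(P)-h(Q)=(P-Q)w(P)P+Qw(Q)(P-Q)+Q\big(w(P)-w(Q)\big)P,
\]
and let $Z=Z_1+Z_2+Z_3$ be the corresponding decomposition. Let $\Delta=\frac12M^{-1/2}(P-Q)M^{-1/2}$ be the matrix in \eqref{e_Delta}. The matrices $P^{1/2}M^{-1/2}$ and $Q^{1/2}M^{-1/2}$ have two-norm at most $\sqrt2$. From
\[
Z_1=\Delta\;M^{1/2}w(P)P^{1/2}\;P^{1/2}M^{-1/2}
\]
we get $\|Z_1\|_F\le\|\Delta\|_F/(\sqrt2N)$, and the same bound holds for $Z_2$.

For $Z_3$, note that $\sqrt{xy}\,|w(x)-w(y)|\le\sqrt{xy}\,|\ln(x/y)|/(N\kappa)\le|x-y|/(N\kappa)$. Compute entries with eigenvectors of $Q$ on the left and of $P$ on the right, to obtain
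\[
\|Z_3\|_F\le\big\|Q^{1/2}(w(P)-w(Q))P^{1/2}\big\|_F\le\frac{\|P-Q\|_F}{N\kappa}\le\frac{2\|\Delta\|_F}N .
\]
Thus $\|Z\|_F^2\le(2+\sqrt2)^2\|\Delta\|_F^2/N^2$, and $\|\Delta\|_F^2\le2J$ by \eqref{e_Delta}.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{l_data}
For the polynomial estimator and $|t|\le N$,
\[
-\ln\E e^{-\bar X_t(\theta)/4}\ge\Big(1-\frac{|t|}N-\frac{24t^2}{N^2}\Big)B(\theta,\theta_0).
\]
\end{lemma}
\begin{proof}
Set $P_t\equiv P-th(P)$ and $Q_t\equiv Q+th(Q)$. By \eqref{e_h}, $P_t\succeq(1-\frac{|t|}{2N})P$ and $Q_t\succeq(1-\frac{|t|}{2N})Q$. By \eqref{e_err}, the expectation over $x=d-\mu_0$ equals
\[
\frac{(\det P\det Q)^{1/4}}{(2\pi)^{m/2}}\,e^{-\frac t4\tr(f(P)-f(Q))}\int_{\R^m}\exp\Big(-\tfrac14(x-v)^TP_t(x-v)-\tfrac14x^TQ_tx\Big)dx .
\]
Evaluate the Gaussian integral, and insert
\[
\tfrac12(P_t+Q_t)=M^{1/2}(I-tZ)M^{1/2},\qquad \tr(f(P)-f(Q))=2\tr Z-\Phi(P,M)+\Phi(Q,M).
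\]
This gives
\begin{align*}
-\ln\E e^{-\bar X_t(\theta)/4}={}&\tfrac14v^T(P_t^{-1}+Q_t^{-1})^{-1}v+\tfrac12J\\
&+\tfrac12\big(\ln\det(I-tZ)+t\tr Z\big)-\tfrac t4\big(\Phi(P,M)-\Phi(Q,M)\big).
\end{align*}
The first term is at least $(1-\frac{|t|}{2N})\frac14v^T(\Psi+\Psi_0)^{-1}v$. Since $\ln(1-z)+z\ge-z^2$ for $|z|\le1/2$, Lemma~\ref{l_pert} bounds the third term below by $-12t^2J/N^2$, and the fourth by $-|t|J/(2N)$. Compare with \eqref{e_B}.
\end{proof}

\section{Bounds for the minimizer}\label{s_min}
We treat finite parameter spaces (Section~\ref{s_fin}), infinite parameter spaces (Section~\ref{s_inf}), and the local efficiency in smooth models (Section~\ref{s_smooth}). All results apply to both estimators.

\subsubsection*{Strategy}
In \cite{SI} the backward error is bounded by $2\sup_\theta|\hat L-L|$. We use one-sided bounds for $X_t$ and $X_{-t}$ instead. These allow large errors at parameters that the data reject anyway.

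\begin{remark}\label{r_back}
Let $\theta_0\in\Theta$ and $t>1$. If $X_t\ge-u$ and $X_{-t}\ge-u$ on $\Theta$, then
\[
\epsilon\equiv L(\hat\theta)-L(\theta^*)\le2u/(t-1).
\]
To see this, let $D=\hat L-L$. From $\hat L(\hat\theta)\le\hat L(\theta^*)$ we get $D(\hat\theta)-D(\theta^*)\le-\epsilon$. Since $L(\theta^*)\le L(\theta_0)$,
\[
-2u\le X_t(\hat\theta)+X_{-t}(\theta^*)=\epsilon+2\big(L(\theta^*)-L(\theta_0)\big)+t\big(D(\hat\theta)-D(\theta^*)\big)\le(1-t)\epsilon .
\]
\end{remark}

\subsection{Finite parameter space}\label{s_fin}

\begin{theorem}\label{t_finite}
Let $\Theta$ be finite, $\theta_0\in\Theta$, $0<\delta<1$, and $H\equiv\ln(3|\Theta|/\delta)$. With probability at least $1-\delta$,
\[
B(\hat\theta,\theta_0)\le\frac H{1-\eta}\qquad\text{and}\qquad 0\le L(\hat\theta)-L(\theta^*)\le\frac{8\sqrt\eta}{1-\sqrt\eta}\,H .
\]
\end{theorem}
\begin{proof}
Apply \eqref{e_tail} with $u=H$, and take a union bound over $\theta\in\Theta$ and $t\in\{1,\pm\eta^{-1/2}\}$. The first claim follows from $X_1(\hat\theta)\le0$, and the second from Remark~\ref{r_back}.
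\end{proof}

\begin{remark}[Comparison with \eqref{e_SI}]
For $0<\epsilon\le1$, the choice $\eta=(1+8H/\epsilon)^{-2}$ gives a backward error of at most $\epsilon$. So it suffices to use
\[
N\ge2(6+\ln\kappa)(1+8H/\epsilon)^2
\]
samples in Hutchinson's estimator, or $320\sqrt\kappa\,(1+8H/\epsilon)^2$ matvecs in the polynomial estimator. Up to constants, the offdiagonal mass $\alpha_F^2$, which can be of order $m\ln^2\kappa$, has been replaced by $(1+\ln\kappa)H$. On the other hand, \eqref{e_SI} holds for every data vector, whereas Theorem~\ref{t_finite} uses the distribution of $d$.
\end{remark}

The next bound admits a regularization term $\mathcal R$ and a misspecified model. We write $\mathrm{KL}(\theta_0\|\theta)=\frac12\E[L(\theta)-L(\theta_0)]$ for the Kullback--Leibler divergence.

\begin{theorem}\label{t_oracle}
Let $\Theta$ be finite, let $\sum_{\theta\in\Theta}e^{-\mathcal R(\theta)/4}\le1$ for a deterministic function $\mathcal R$, and let $\hat\theta$ minimize $\hat L+\mathcal R$. Then, whether or not $\theta_0\in\Theta$,
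\[
\E B(\hat\theta,\theta_0)\le\frac1{1-\eta}\,\min_{\theta\in\Theta}\Big\{\tfrac12\mathrm{KL}(\theta_0\|\theta)+\tfrac14\mathcal R(\theta)\Big\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{t_main}, the sum $\Sigma\equiv\sum_\theta\exp\big((1-\eta)B(\theta,\theta_0)-\frac14X_1(\theta)-\frac14\mathcal R(\theta)\big)$ has expectation at most one. Hence $\E\ln\Sigma\le0$. Since $\hat\theta$ minimizes $X_1+\mathcal R$, every fixed $\theta$ satisfies
\[
(1-\eta)B(\hat\theta,\theta_0)\le\ln\Sigma+\tfrac14X_1(\theta)+\tfrac14\mathcal R(\theta).
\]
It remains to show $\E X_1(\theta)\le2\,\mathrm{KL}(\theta_0\|\theta)$. Equality holds for Hutchinson's estimator. For the polynomial estimator, \eqref{e_err} gives $\E X_1(\theta)=2\,\mathrm{KL}(\theta_0\|\theta)-v^Th(P)v-\Phi(P,Q)$. Both subtracted terms are nonnegative by \eqref{e_h} and Lemma~\ref{l_pert}.
\end{proof}

Setting $\eta=0$ gives the resolvability bound for the exact likelihood, which goes back to \cite{BC}. The computation changes only the factor $1/(1-\eta)$, however large $\Theta$ is.

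\subsection{Infinite parameter space}\label{s_inf}
Let $\Theta_R\equiv\{\theta\in\Theta:\varrho(\theta,\theta_0)\le R\}$, with $\varrho$ from \eqref{e_rho}. We assume that for some $K\ge1$ and $a\ge3$,
\begin{equation}\label{e_cover}
\Theta_R\text{ contains an $r$-net for $\varrho$ with at most }(aR/r)^K\text{ points},\qquad 0<r\le1\le R .
\end{equation}
The usual volume argument verifies this in the following cases, where $\Theta\subset\R^K$.
\begin{itemize}
\item If $\mu$ and $\Psi$ are affine in $\theta$, then $a=3$.
\item If $\|\theta-\phi\|\le\varrho(\theta,\phi)\le c\,\|\theta-\phi\|$ for some norm, then $a=3c$.
\item If $\Theta$ lies in a ball of radius $b$ and $\varrho(\theta,\phi)\le c\,\|\theta-\phi\|_2$, then $a=3\max\{1,bc\}$.
\end{itemize}

\begin{theorem}\label{t_infinite}
Assume \eqref{e_cover}, and let $\theta_0\in\Theta$, $\eta\le1/8$, $0<\delta<1$, and $H\equiv K\ln(a\kappa K)+\ln(1/\delta)$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
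\[
B(\hat\theta,\theta_0)\le CH\qquad\text{and}\qquad 0\le L(\hat\theta)-L(\theta^*)\le C\sqrt\eta\,H .
\]
\end{theorem}
\begin{proof}
Fix $t\in\{1,\pm(2\eta)^{-1/2}\}$ and abbreviate $X=X_t$ and $B(\theta)=B(\theta,\theta_0)$. We use Theorem~\ref{t_main} on a net, and chaining below the resolution of the net.
\begin{enumerate}
\item \emph{Increments.} We claim that there is an absolute constant $C_1\ge1$ such that for $\theta,\phi\in\Theta_R$ and $u\ge R^2\ge1$,
\begin{equation}\label{e_incr}
\Prob\big[|X(\theta)-X(\phi)|>C_1\kappa^2\varrho(\theta,\phi)\,u\big]\le e^{-u}.
\end{equation}
Let $\tilde p(s)=(1-t)/s+tp(s)$ and $\tilde g(s)=(1-t)\ln s+tg(s)$. On $[1/\kappa,1]$ we have $|\tilde p|\le2\kappa$, $|\tilde p'|\le2\kappa^2$ and $\tilde g'(s)=-s\tilde p'(s)$, by Lemma~\ref{l_poly} and \eqref{e_h}. With $x=d-\mu_0$,
\begin{align*}
L_t(\theta)={}&\tr\big(\Psi_0\tilde p(\Psi)+\tilde g(\Psi)\big)+v^T\tilde p(\Psi)v-2x^T\tilde p(\Psi)v\\
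&+\big(x^T\tilde p(\Psi)x-\tr(\Psi_0\tilde p(\Psi))\big)+tY(\theta).
\end{align*}
Write $\varrho=\varrho(\theta,\phi)$. The derivative of the first term in a direction $\dot\Psi$ is $\tr\big((\Psi_0-\Psi)D\tilde p(\Psi)[\dot\Psi]\big)$, where $D\tilde p$ is the Fr\'echet derivative. By \eqref{e_klein} and integration along a segment, the increment of this term is at most $2\kappa^2R\varrho$ in magnitude. The increment of the second term is at most $6\kappa^2R^2\varrho$. That of the third is centered Gaussian with standard deviation at most $8\kappa^2R\varrho$.

The increments of the last two terms are centered quadratic forms in a standard Gaussian and a Rademacher vector. By \eqref{e_klein} and Lemma~\ref{l_mc}, their matrices have Frobenius norm at most $2\kappa^2\varrho$. Now \eqref{e_incr} follows from Lemma~\ref{l_mgf} with $|\lambda|=1/(20\kappa^2\varrho)$, the Gaussian tail bound, and $R\sqrt u\le u$.

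The gradient of $J(\Psi,\Psi_0)$ is $(\Psi+\Psi_0)^{-1}-(2\Psi)^{-1}$, with Frobenius norm at most $\kappa^2R/4$. So \eqref{e_B} similarly gives
\begin{equation}\label{e_Blip}
|B(\theta)-B(\phi)|\le\kappa^2R^2\varrho(\theta,\phi).
\end{equation}

\item \emph{Chaining in $\Theta_R$.} Set $r\equiv1/(1200\,C_1\kappa^2)$. Let $R^2\ge C_2H$, where the absolute constant $C_2$ is so large that $K\ln(aR/r)\le R^2/2000$ for all such $R$. By \eqref{e_cover} there are $r2^{-i}$-nets $\mathcal T_i\subset\Theta_R$ with $\ln|\mathcal T_i|\le(i+1)R^2/2000$, $i\ge0$.

For $i\ge1$, link every point of $\mathcal T_i$ to a nearest point of $\mathcal T_{i-1}$, and apply \eqref{e_incr} to the link with $u=(i+1)R^2$. At every point of $\mathcal T_0$ apply \eqref{e_tail} with $u=R^2/800$. All these bounds hold with probability at least $1-2e^{-R^2/2000}$.

On this event, sum along the chains, using $\sum_{i\ge1}(i+1)2^{1-i}=6$ and the continuity of $X$ with respect to $\varrho$. For each $\theta\in\Theta_R$ we obtain $\phi\in\mathcal T_0$ with
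\[
\varrho(\theta,\phi)\le2r,\qquad |X(\theta)-X(\phi)|\le R^2/200,\qquad X(\phi)\ge2B(\phi)-R^2/200 .
\]
With \eqref{e_Blip}, this shows $X(\theta)\ge2B(\theta)-R^2/64$ on $\Theta_R$.

\item \emph{Union bound over all radii.} Apply step 2 to the three values of $t$ and the radii $R_j\equiv2^j\sqrt{C_2H}$, $j\ge0$. Since $H\ge1+\ln(1/\delta)$, the total failure probability is at most $\delta$ if $C_2$ is large enough. For $\theta\in\Theta_{R_j}\setminus\Theta_{R_{j-1}}$, inequality \eqref{e_rho} gives $B(\theta)\ge R_j^2/64$. Therefore
\[
X_t(\theta)\ge B(\theta)-C_2H/64\qquad\text{for all }\theta\in\Theta .
\]
The claims follow from $X_1(\hat\theta)\le0$ and from Remark~\ref{r_back} with $t=(2\eta)^{-1/2}\ge2$.\qedhere
\end{enumerate}
\end{proof}

For affine models, the bounds in Theorem~\ref{t_infinite} involve only $K$, $\kappa$, $\eta$ and $\delta$. For general Lipschitz models, $m$ can enter through the logarithm of the Lipschitz constant.

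\subsection{Smooth models}\label{s_smooth}
The efficiency of the equations $\nabla\hat L=0$ is measured in \cite{SCA} by the Godambe information $\mathcal H\mathcal V^{-1}\mathcal H$, where $\mathcal H\equiv\E\nabla^2\hat L(\theta_0)$ and $\mathcal V\equiv\operatorname{Cov}\nabla\hat L(\theta_0)$. For the exact likelihood it equals the Fisher information $\mathcal I$.

\begin{corollary}\label{c_fisher}
Let $\mu$ and $\Psi$ be twice continuously differentiable near an interior point $\theta_0$ of $\Theta\subset\R^K$, and let $\mathcal V$ be nonsingular. Then $\E\nabla\hat L(\theta_0)=0$ and $\mathcal H\mathcal V^{-1}\mathcal H\succeq(1-\eta)\mathcal I$.
\end{corollary}
\begin{proof}
Take $t=1$ in Theorem~\ref{t_main}. Both sides equal one at $\theta_0$, where $B$ has gradient zero and Hessian $\mathcal I/4$. Near $\theta_0$, the Gaussian tails of $d$ permit differentiation under the expectation. Comparing first and second derivatives gives $\E\nabla\hat L(\theta_0)=0$ and $\mathcal H-\mathcal V/4\succeq(1-\eta)\mathcal I$. Finally,
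\[
\mathcal H\mathcal V^{-1}\mathcal H-(\mathcal H-\mathcal V/4)=(\mathcal H-\mathcal V/2)\mathcal V^{-1}(\mathcal H-\mathcal V/2)\succeq0 .\qedhere
\]
\end{proof}

The polynomial estimator thus has unbiased estimating equations of efficiency at least $1-\eta$, and it needs no linear solves or square roots.

\section{A lower bound for all algorithms}\label{s_lower}
We show that the cost $\sqrt\kappa/\eta$ is necessary already for two parameters (Section~\ref{s_two}), and then supply the facts about Wishart matrices used in the proof (Section~\ref{s_wish}).

\subsection{Selecting between two covariances}\label{s_two}
An \emph{algorithm with $q$ matvecs} receives $d$, forms at most $q$ products with $\Psi_0$ or $\Psi_1$, and returns $0$ or $1$. It may be randomized, may choose each vector based on $d$ and the earlier products, and may perform arbitrary other computations.

\begin{theorem}\label{t_lower}
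Let $\kappa>1$, $0<\eta<1$, $C\ge1$, and let $q\ge0$ be an integer. Suppose that for infinitely many $m$ there is an algorithm with $q$ matvecs and the following property. For all symmetric $\Psi_0,\Psi_1\in\R^{m\times m}$ with eigenvalues in $[1/\kappa,1]$ and for $i\in\{0,1\}$, if $d\sim\Normal(0,\Psi_i)$, then it returns $i$ with probability at least $1-Ce^{-(1-\eta)B}$, where $B=\frac12J(\Psi_0,\Psi_1)$. Then
\[
q+1\ge\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}\cdot\frac{1-\eta}\eta .
\]
\end{theorem}
\begin{proof}
The two covariances will be a Wishart matrix with and without added noise. Their likelihood ratio involves the trace of the inverse, which depends on the degrees of freedom. A few matvecs cannot determine the degrees of freedom accurately. All limits are $m\to\infty$ with the other parameters fixed.
\begin{enumerate}
\item \emph{The instances.} Fix $\gamma>4\sqrt\kappa/(\sqrt\kappa-1)^2$ and $\beta>0$. For $s\in\R$ set
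\[
k\equiv q+1,\qquad \sigma^2\equiv\frac{2(1+\gamma)}\gamma,\qquad
\nu_s\equiv\lfloor(1+\gamma)m+s\gamma\sigma\sqrt m\rfloor,\qquad \tau\equiv\frac{2\gamma\beta}{\sigma\sqrt m}.
\]
Under the law $\Prob_{s,i}$, draw a Wishart matrix $W\sim\mathcal W_m(\nu_s,I)$, set $A\equiv W/m$, and draw $d\sim\Normal(0,A+i\tau I)$. The two covariances are $A$ and $A+\tau I$.

By Lemma~\ref{l_wfacts}, their extreme eigenvalues converge to $(\sqrt{1+\gamma}\pm1)^2$. The ratio of these limits is less than $\kappa$. After a fixed rescaling, which we suppress, the eigenvalues lie in $[1/\kappa,1]$ with probability tending to one. On other inputs we stop the algorithm after $q$ matvecs. Lemma~\ref{l_wfacts} also gives $\tau^2\tr A^{-2}\to2\beta^2$, hence $B=\frac1{16}\tau^2\tr A^{-2}+O_\Prob(m\tau^3)\to\beta^2/8$ in probability. So the output $\varphi$ of the algorithm satisfies
\begin{equation}\label{e_up}
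e_m\equiv\Prob_{0,0}[\varphi=1]+\Prob_{s,1}[\varphi=0]\le2Ce^{-(1-\eta)\beta^2/8}+o(1).
\end{equation}

\item \emph{What the algorithm sees.} Reveal $y\equiv\sqrt m\,W^{-1}d$ to the algorithm. Then $d=Wy/\sqrt m$ is the result of one more matvec. Thus $\varphi$ is a function of $y$, the random seed, and $k$ adaptive matvecs with $W$.

Under $\Prob_{s,0}$ we have $y\mid W\sim\Normal(0,W^{-1})$. The joint density of $(W,y)$ is proportional to
\[
\det(W)^{(\nu_s-m)/2}\exp\Big(-\tfrac12\tr\big(W(I+yy^T)\big)\Big).
\]
Hence $y$ has density proportional to $(1+\|y\|_2^2)^{-(\nu_s+1)/2}$. Moreover,
\[
\tilde W\equiv(I+yy^T)^{1/2}W(I+yy^T)^{1/2}\sim\mathcal W_m(\nu_s+1,I)
\]
is independent of $y$. Given $y$, matvecs with $W$ and with $\tilde W$ are equivalent.

Apply Lemma~\ref{l_pivot} to $\tilde W$, conditionally on $y$ and the seed. It shows that $\varphi$ is a function of
\[
T\equiv(\text{seed},\,y,\,\pi_1,\ldots,\pi_k,\,\xi_1,\ldots,\xi_k).
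\]
The definition of $T$ does not involve $s$. Under $\Prob_{s,0}$ its components are independent, $\pi_j\sim\chi^2_{\nu_s+2-j}$, and the $\xi_j$ are standard Gaussian.

\item \emph{Changing the degrees of freedom.} Standardize
\[
V\equiv\frac{\sqrt m}\sigma\big(\gamma\|y\|_2^2-1\big),\qquad G_j\equiv\frac{\pi_j-(1+\gamma)m}{\sqrt{2(1+\gamma)m}} .
\]
Under $\Prob_{s,0}$, Lemma~\ref{l_wfacts} shows that $\|y\|_2^2$ is a ratio of independent $\chi^2_m$ and $\chi^2_{\nu_s-m+1}$ variables. By the central limit theorem,
\begin{equation}\label{e_clt}
(V,G_1,\ldots,G_k)\ \Rightarrow\ \Normal\big((-s,s\sqrt\gamma,\ldots,s\sqrt\gamma),\,I\big)\qquad\text{under }\Prob_{s,0}.
\end{equation}
By step 2, the log-likelihood ratio of $T$ under $\Prob_{s,0}$ relative to $\Prob_{0,0}$ is
\begin{align*}
\Lambda'&=\frac{\nu_s-\nu_0}2\Big(\sum_j\ln\pi_j-\ln(1+\|y\|_2^2)\Big)+\text{const}\\
&=s\Big(\sqrt\gamma\sum_jG_j-V\Big)+c_m+o(1).
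\end{align*}
Here $c_m$ is deterministic, and the Taylor expansion is uniform on bounded sets of $(V,G_1,\ldots,G_k)$. Computing the probability of a fixed cube under both laws with \eqref{e_clt} shows $c_m\to-s^2(1+\gamma k)/2$.

\item \emph{Adding the noise.} The log-likelihood ratio of $(W,d)$ under $\Prob_{s,1}$ relative to $\Prob_{s,0}$ is
\begin{align*}
\Lambda&=\tfrac12d^T\big(A^{-1}-(A+\tau I)^{-1}\big)d-\tfrac12\ln\det(I+\tau A^{-1})\\
&=\tfrac\tau2\big(d^TA^{-2}d-\tr A^{-1}\big)-\tfrac{\tau^2}2d^TA^{-3}d+\tfrac{\tau^2}4\tr A^{-2}+O_\Prob(m\tau^3),
\end{align*}
where stochastic orders refer to $\Prob_{s,0}$. We have
\[
d^TA^{-2}d=m\|y\|_2^2=\frac{m+\sigma\sqrt m\,V}\gamma,\qquad
\tr A^{-1}=\frac{m-\sigma\sqrt m\,s}\gamma+O_\Prob(1),
\]
the latter by Lemma~\ref{l_wfacts}. Also $d^TA^{-3}d=\tr A^{-2}+O_\Prob(\sqrt m)$. Therefore
\[
\Lambda=\beta(V+s)-\beta^2/2+o_\Prob(1).
\]

\item \emph{Bounding the error from below.} For $b>0$, the variable $U\equiv\min\{b,e^{\beta(V+s)-\beta^2/2}\}$ is a bounded function of $T$. By steps 4 and 3,
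\begin{align*}
\Prob_{s,1}[\varphi=0]=\E_{s,0}\big[(1-\varphi)e^\Lambda\big]&\ge\E_{s,0}\big[(1-\varphi)U\big]-o(1)\\
&=\E_{0,0}\big[(1-\varphi)Ue^{\Lambda'}\big]-o(1).
\end{align*}
Hence $e_m\ge\E_{0,0}\min\{1,Ue^{\Lambda'}\}-o(1)$. Let $m\to\infty$ and then $b\to\infty$. The two exponents add up to
\[
(\beta-s)V+s\sqrt\gamma\sum_jG_j-\beta_*^2/2,\qquad \beta_*^2\equiv(\beta-s)^2+\gamma ks^2 .
\]
With $z\sim\Normal(0,1)$, we obtain from \eqref{e_clt}
\[
\liminf e_m\ge\E\min\{1,e^{\beta_*z-\beta_*^2/2}\}=2\,\Prob[z\ge\beta_*/2].
\]
Choose $s=\beta/(1+\gamma k)$, so that $\beta_*^2=\beta^2\gamma k/(1+\gamma k)$. By \eqref{e_up}, $\Prob[z\ge\beta_*/2]\le Ce^{-(1-\eta)\beta^2/8}$ for every $\beta>0$. Letting $\beta\to\infty$ gives $\gamma k/(1+\gamma k)\ge1-\eta$, that is, $k\ge(1-\eta)/(\eta\gamma)$. Finally let $\gamma$ decrease to $4\sqrt\kappa/(\sqrt\kappa-1)^2$.\qedhere
\end{enumerate}
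\end{proof}

\begin{remark}[Comparison of Theorems \ref{t_main} and~\ref{t_lower}]
Two evaluations of the polynomial estimator solve the selection problem with $C=1$ and $640\sqrt\kappa/\eta$ matvecs. For $\kappa\ge4$ and $\eta\le1/2$, Theorem~\ref{t_lower} gives $q+1\ge\sqrt\kappa/(32\eta)$. So the two bounds agree up to a constant factor. The proof hands $\Psi_0^{-1}d$ to the algorithm for free, which shows that the cost is caused by the trace term.
\end{remark}

\subsection{Auxiliary results}\label{s_wish}
Recall that $\mathcal W_m(\nu,I)$ is the law of $GG^T$, where $G\in\R^{m\times\nu}$ has independent standard Gaussian entries. The first lemma collects classical facts.

\begin{lemma}\label{l_wfacts}
Let $W\sim\mathcal W_m(\nu,I)$ with $\nu>m+3$, and let $A=W/m$.
\begin{enumerate}
\item {\rm\cite{BS}} If $m\to\infty$ and $\nu/m\to1+\gamma>1$, then in probability the extreme eigenvalues of $A$ converge to $(\sqrt{1+\gamma}\pm1)^2$, and $\frac1m\tr A^{-2}\to(1+\gamma)/\gamma^3$.
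\item {\rm\cite{vR}} The mean of $\tr W^{-1}$ is $\frac m{\nu-m-1}$, and its variance is $\frac{2m(\nu-1)}{(\nu-m)(\nu-m-1)^2(\nu-m-3)}$.
\item {\rm\cite[Section 3.2]{Muirhead}} If $z\sim\Normal(0,I)$ is independent of $W$, then $\|z\|_2^2/(z^TW^{-1}z)$ has the law $\chi^2_{\nu-m+1}$ and is independent of $z$.
\end{enumerate}
\end{lemma}

The second lemma is a version of the recursion in \cite{BHSW}.

\begin{lemma}\label{l_pivot}
Fix a deterministic algorithm that forms $k\le m$ adaptive matvecs with a symmetric positive definite $W$. There are functions $\pi_j$ and $\xi_j$ of $W$, $1\le j\le k$, that determine all $k$ products and have the following property. If $W\sim\mathcal W_m(\nu,I)$ for any $\nu\ge m$, then they are independent, with $\pi_j\sim\chi^2_{\nu-j+1}$ and $\xi_j\sim\Normal(0,I_{m-j})$.
\end{lemma}
\begin{proof}
We may assume that the first vector is nonzero and, by orthogonal invariance, that it is the first canonical vector. Write
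\[
W=\begin{pmatrix}\pi_1&\sqrt{\pi_1}\,\xi_1^T\\ \sqrt{\pi_1}\,\xi_1&\xi_1\xi_1^T+W'\end{pmatrix}.
\]
Then $\pi_1\sim\chi^2_\nu$, $\xi_1\sim\Normal(0,I_{m-1})$ and $W'\sim\mathcal W_{m-1}(\nu-1,I)$ are independent \cite[Section 3.2]{Muirhead}. The first product is equivalent to $(\pi_1,\xi_1)$. Given this pair, each further matvec with $W$ reduces to one with $W'$. Now use induction on $k$.
\end{proof}

\begin{remark}\label{r_eval}
Evaluating $L$ is far more expensive than using it. Let $W\sim\mathcal W_m(2m,I)$, whose condition number tends to a constant below $34$. Running the recursion to the end gives $\ln\det W=\sum_{j=1}^m\ln\pi_j$, and each summand has variance at least $1/m$. After at most $m/2$ matvecs, at least $m/2$ summands are independent of all observations. So every estimate of $\ln\det W$ then has mean squared error at least $1/2$.
\end{remark}

\section{Conclusion and discussion}\label{s_conc}
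For Gaussian models, retaining a fraction $1-\eta$ of the Bhattacharyya exponent costs on the order of $\sqrt\kappa/\eta$ matvecs per covariance matrix. A sample average approximation with fixed random vectors achieves this in every dimension, and in the worst case no algorithm does better. For hyperparameter estimation, the dependence on the offdiagonal mass in \cite{SI} disappears once the randomness of the data is taken into account.

The results have limits. They assume Gaussian data, known spectral bounds and exact arithmetic, and the constants have not been optimized. They count matvecs per evaluation of the objective, and say nothing about the number of evaluations that an optimizer needs. The lower bound concerns the error exponent, so it leaves open whether the cost of a prescribed backward error must grow quadratically with $H$. It would also be useful to allow preconditioners that vary with $\theta$.

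\end{document}
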